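\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Real slow modes of bulk queues]{Real slow modes and an asymptotic Karlin--McGregor formula for queues with a fixed batch size}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study Markovian queues served in batches of a fixed size $m\geq 2$, with arbitrary state-dependent arrival and service rates whose sum is at least $\alpha>0$. These processes are not reversible. Nevertheless, the eigenvalues of the finite queues and the zeros of the associated polynomials are real in a neighborhood of the origin that depends only on $m$ and $\alpha$. We determine the closure of the set of all non-real ones: it is a sector with a rounded tip. We deduce a Karlin--McGregor formula with $m$ positive measures on a real interval, valid up to an exponentially small error. The critical exponent of the error is asymptotic to $2\pi^2\alpha/m^2$. When the batch size ranges over a finite set, such a neighborhood exists if and only if the sizes differ by at most one.
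\end{abstract}

\maketitle

\section{Introduction}\label{introduction}

Queues whose server attends to several customers at once go back to N.~Bailey \cite{B}. In the model $M/M(m,m)/1$ every service removes exactly $m$ customers, and the server waits while fewer than $m$ are present. We keep this rule, with $m\geq2$, but let the rates depend on the size of the queue. This covers, for instance, systems with several servers and servers who speed up under load.

Let $\lambda_n>0$, $n\in\mathbb{Z}_+=\{0,1,2,\ldots\}$, be the arrival rates. Let $\mu_n>0$, $n\geq m$, be the service rates, and put $\mu_n=0$ for $n<m$. Our only further assumption is
\begin{equation}\label{lower}
d_n:=\lambda_n+\mu_n\geq\alpha>0\quad\mbox{for every state } n.
\end{equation}
The generator ${\bf A}=[a_{n,r}]_{(n,r)\in\mathbb{Z}_+^2}$ has entries
\[
a_{n,r}=\begin{cases}
\mu_n & \mbox{if } r=n-m,\\
-d_n & \mbox{if } r=n,\\
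\lambda_n & \mbox{if } r=n+1,\\
0 & \mbox{otherwise.}
\end{cases}
\]
We write ${\bf A}_N$ for its leading $N\times N$ block and ${\bf P}(t)=[P_{n,r}(t)]$ for the minimal transition function. The latter is the entrywise increasing limit of $\exp(t{\bf A}_N)$, and it satisfies
\begin{equation}\label{kolmogorov}
{\bf P}'(t)={\bf A}{\bf P}(t)={\bf P}(t){\bf A},\qquad {\bf P}(0)=\mathbb{I}
\end{equation}
(see \cite[Chapter 2]{And}). By a \emph{finite queue} we mean the same model on $\{0,\ldots,N\}$, $N\geq m$, with $\lambda_N=0$. Its eigenvalues are those of its generator.

For $m=1$ the spectrum is real whatever the rates are, and S.~Karlin and J.~McGregor \cite{KMc} expressed $P_{n,r}(t)$ through orthogonal polynomials and one positive measure. U.~Fidalgo \cite{F1,F2} proposed an extension to $m\geq 2$ for constant rates $\lambda$ and $\mu$. It uses multi-orthogonal polynomials and distributions carried mainly by a star with $m+1$ arms centered at $-\lambda-\mu$.\footnote{It is also asserted in \cite{F1} that $P_{n,r}(t)$ always tends to zero. This cannot hold when $\lambda<m\mu$, because the queue is then positive recurrent and an atom at the origin is needed. No result of \cite{F1} is used in our proofs.} The star comes from the rotational symmetry of recurrences with a constant diagonal, for which the zeros and the measures are well understood \cite{AKV,AKS,DL}. This symmetry is lost when $d_n$ varies.

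Karlin--McGregor formulas with positive measures are known for banded chains that admit a positive bidiagonal factorization \cite{BFM,Ma}, and real spectral expansions are known for skip-free chains that are similar to birth-and-death chains \cite{CP}. Bulk queues are not covered by these theories. Every shift of ${\bf A}$ has the negative $2\times2$ minors $-\lambda_{n-1}\mu_n$, and non-real eigenvalues do occur. The closest general result that we know on their location is due to R.~B.~Kellogg and A.~B.~Stephens \cite{KS}. Since all circuits of our transition graph have length $m+1$, their theorem places the nonzero eigenvalues of a finite queue in the sector
\begin{equation}\label{sector}
|\arg x|\geq\theta_m:=\frac{\pi}{2}+\frac{\pi}{m+1}.
\end{equation}
For a single cycle with rates bounded from above, the exact region is found in \cite{VG}. Both results allow non-real eigenvalues arbitrarily close to the origin.

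The behavior for large times is governed by the part of the spectrum nearest to the origin, and for Fidalgo's star that part is a real segment. We ask whether this real arm survives when the rates are arbitrary. We show that it does, and we find exactly how far it is guaranteed to extend.

As in \cite{F1}, we consider the polynomials generated by
\begin{equation}\label{recQ}
Q_0\equiv1,\qquad (x+d_n)Q_n(x)=\lambda_nQ_{n+1}(x)+\mu_nQ_{n-m}(x),\quad n\in\mathbb{Z}_+,
\end{equation}
where the last term is absent for $n<m$. The zeros of $Q_N$ are the eigenvalues of ${\bf A}_N$. We also consider the dual vector polynomials ${\bf q}_r=(q_{0,r},\ldots,q_{m-1,r})$. Here ${\bf q}_{-1}={\bf 0}$, the vectors ${\bf q}_0,\ldots,{\bf q}_{m-1}$ form the standard basis of $\mathbb{R}^m$, and
\begin{equation}\label{recq}
(x+d_r){\bf q}_r(x)=\mu_{r+m}{\bf q}_{r+m}(x)+\lambda_{r-1}{\bf q}_{r-1}(x),\quad r\in\mathbb{Z}_+.
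\end{equation}

The set that takes the place of the star is defined through the function
\begin{equation}\label{defF}
F(x)=\frac{1+(1+x)^{-\nu}}{x},\qquad \nu=\frac{m-1}{2},\quad \Im x>0,
\end{equation}
with the principal branch of the power. For $\theta_m\leq\theta<\pi$, let $\rho_m(\theta)$ be the least $\rho>0$ for which $F(\rho e^{i\theta})$ is real. Let $\rho_m(\pi)=c_m$ be the root in $(0,1)$ of
\[
(1-c)^{(m+1)/2}=\frac{m+1}{2}\,c-1.
\]
Lemma \ref{region} shows that $\rho_m$ is well defined and continuous, and that $\rho_m\geq c_m>2/(m+1)$. We put
\begin{gather*}
\Sigma_m=\left\{\rho e^{\pm i\theta}:\ \theta_m\leq\theta\leq\pi,\ \rho\geq\rho_m(\theta)\right\},\\
\gamma_m=\min\{-\Re x: x\in\Sigma_m\}>0.
\end{gather*}
Thus $\Sigma_m$ is the sector (\ref{sector}) with its tip cut off along an arc, which joins the points $e^{\pm2\pi i/(m+1)}-1$ and passes through $-c_m$. The arc is part of a parabola for $m=2$ and part of a circle for $m=3$. By Lemma \ref{constants},
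\begin{equation}\label{gammas}
\gamma_2=\frac34,\qquad \gamma_3=2-\sqrt2,\qquad \gamma_m\sim\frac{2\pi^2}{m^2}\quad\mbox{as } m\to\infty.
\end{equation}

\begin{theorem}\label{zeros}
Fix $m\geq2$ and $\alpha>0$, and consider rates that satisfy (\ref{lower}).
\begin{enumerate}
\item Every eigenvalue of a finite queue that lies outside $\alpha\Sigma_m$ is real.
\item Every zero of $Q_n$ outside $\alpha\Sigma_m$ is simple and belongs to $(-\alpha c_m,0)$. If $0<n-k\leq m$, the zeros of $Q_n$ and $Q_k$ in this interval strictly interlace.
\item The closure of the set of non-real eigenvalues of all such finite queues is exactly $\alpha\Sigma_m$. The same holds for the non-real zeros of all such polynomials $Q_n$.
\end{enumerate}
\end{theorem}

Our main result is the corresponding statement for the infinite queue. The rates need not be bounded, monotone or convergent.

\begin{theorem}\label{main}
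Let $m\geq 2$ and assume (\ref{lower}). There are positive, locally finite measures $\sigma_0,\ldots,\sigma_{m-1}$ on $(-\alpha c_m,0]$ such that, for every $0<\gamma<\alpha\gamma_m$ and every $(n,r)\in\mathbb{Z}_+^2$,
\begin{equation}\label{KM}
P_{n,r}(t)=\int_{[-\gamma,0]}e^{xt}\,Q_n(x)\sum_{j=0}^{m-1}q_{j,r}(x)\,d\sigma_j(x)+\mathcal{O}\left(e^{-\gamma t}\right),\quad t\to\infty.
\end{equation}
Each derivative of the remainder is also $\mathcal{O}(e^{-\gamma t})$.

The constant $\gamma_m$ cannot be increased. For each $\gamma>\alpha\gamma_m$ there is a queue with bounded rates satisfying (\ref{lower}) for which (\ref{KM}) fails for some $(n,r)$, whichever finite signed measures on $[-\gamma,0]$ are used.
\end{theorem}

\begin{remark}
We make no claim about $\gamma=\alpha\gamma_m$. For $\gamma<\alpha\gamma_m$ and $j<m$, formula (\ref{KM}) gives $P_{0,j}(t)=\int_{[-\gamma,0]}e^{xt}d\sigma_j(x)+\mathcal{O}(e^{-\gamma t})$. If $\sigma_j$ has no mass in $(-\gamma,0)$, then $P_{0,j}(t)$ is within $\mathcal{O}(e^{-\gamma t})$ of its limit. Otherwise the integral dominates, and for each $k\geq1$ we have $(-1)^kP_{0,j}^{(k)}(t)>0$ for all large $t$. So slow convergence of $P_{0,j}$ is always eventually monotone.

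For constant rates, the queue size $X(t)$ modulo $m$ only counts arrivals. Hence $\mathbb{E}\,\zeta^{X(t)}=\zeta^{X(0)}e^{\lambda(\zeta-1)t}$ for $\zeta=e^{2\pi i/m}$. By (\ref{gammas}), the damping of this oscillation is asymptotic to the critical value $\lambda\gamma_m$ as $m\to\infty$.
\end{remark}

These results are not a mere consequence of the jumps being bounded. Given a finite nonempty set $\mathcal{B}$ of positive integers, call \emph{$\mathcal{B}$-queue} any irreducible Markov generator on a set $\{0,\ldots,N\}$ all of whose transitions have the form $n\to n+1$ or $n\to n-k$ with $k\in\mathcal{B}$.

\begin{theorem}\label{sizes}
Let $m=\max\mathcal{B}\geq2$. Let $\Sigma$ be the closure of the set of non-real eigenvalues of the $\mathcal{B}$-queues in which every state has total exit rate at least $\alpha>0$. If $\min\mathcal{B}\geq m-1$, then $\Sigma=\alpha\Sigma_m$. If $\min\mathcal{B}\leq m-2$, then $0\in\Sigma$.
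\end{theorem}

The three theorems are proved in Section \ref{proofs}, from results collected in Section \ref{auxiliary}. The central one is Proposition \ref{invariance}, which says that suitably normalized ratios $Q_j/Q_i$ never leave a half-plane. Reading an eigenvalue equation as a convexity relation in the plane is the idea of Dmitriev and Dynkin \cite{DD} and Karpelevich \cite{Kar}. The angular coordinates and the use of Jensen's inequality in Subsection \ref{geometry} are familiar from the study of a single cycle; see \cite{VG} and the references there.

\section{Auxiliary results}\label{auxiliary}

Dividing all rates by $\alpha$ only changes the unit of time, so from now on $\alpha=1$. We write $\Omega=\mathbb{C}\setminus\Sigma_m$ and $\Omega^+=\{x\in\Omega:\Im x>0\}$.

\subsection{The set $\Sigma_m$ and its properties}\label{geometry}

Given $x=\rho e^{i\theta}$ with $\rho>0$ and $0<\theta<\pi$, let $\ell$ be the real linear functional on $\mathbb{C}$ with $\ell(1)=1$ and $\ell(x)=0$. It depends only on $\theta$:
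\begin{equation}\label{ell}
\ell(w)=\frac{\Im(w/x)}{\Im(1/x)}=|w|\,\frac{\sin(\theta-\arg w)}{\sin\theta}.
\end{equation}
Put $U(x)=\ell\left((1+x)^{-\nu}\right)$. Then $F(x)$ is real if and only if $U(x)=-1$.

As $\rho$ runs over $(0,\infty)$, the angle $\varphi=\arg(1+x)$ increases from $0$ to $\theta$. By the law of sines,
\begin{equation}\label{sines}
|1+x|=\frac{\sin\theta}{\sin(\theta-\varphi)},\qquad \rho=\frac{\sin\varphi}{\sin(\theta-\varphi)}.
\end{equation}
Consequently
\begin{equation}\label{defu}
U(x)=u(\varphi):=\frac{\sin(\theta+\nu\varphi)\,\sin^{\nu}(\theta-\varphi)}{\sin^{\nu+1}\theta}.
\end{equation}

\begin{lemma}\label{region}
The function $\rho_m$ is well defined and continuous on $[\theta_m,\pi]$. It satisfies $\rho_m\geq c_m>2/(m+1)$ and $\rho_m(\theta_m)e^{i\theta_m}=e^{2\pi i/(m+1)}-1$. At the points $x=\rho_m(\theta)e^{i\theta}$ with $\theta<\pi$ we have $0<\varphi\leq2\pi/(m+1)$. Finally,
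\begin{equation}\label{Usmall}
|U(x)|<1,\qquad x\in\Omega^+.
\end{equation}
\end{lemma}

\begin{proof}
We have $u(0)=1$, $u(\theta)=0$ and
\[
u'(\varphi)=-\frac{\nu\,\sin^{\nu-1}(\theta-\varphi)\,\sin((\nu+1)\varphi)}{\sin^{\nu+1}\theta}.
\]
So the critical points in $(0,\theta)$ are the numbers $\varphi_k=2\pi k/(m+1)$ of that interval, and
\[
u(\varphi_k)=(-1)^k\left(\frac{\sin(\theta-\varphi_k)}{\sin\theta}\right)^{\nu+1}.
\]
Hence $|u(\varphi_k)|\geq1$ exactly when $\theta\geq(\pi+\varphi_k)/2$.

If $\theta<\theta_m=(\pi+\varphi_1)/2$, all critical values lie in $(-1,1)$, and so $|u|<1$ on $(0,\theta)$. If $\theta\geq\theta_m$, then $\varphi_1<\theta$, and $u$ decreases strictly on $[0,\varphi_1]$ from $1$ to $u(\varphi_1)\leq-1$. The equation $u=-1$ then has a unique root in $[0,\varphi_1]$. By uniqueness this root depends continuously on $\theta$, and it equals $\varphi_1$ for $\theta=\theta_m$. It determines $\rho_m(\theta)$ through (\ref{sines}), and $|U|<1$ for $0<\rho<\rho_m(\theta)$.

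It remains to compare $\rho_m$ with $c_m$. Write $(1-z)^{-\nu}=\sum_k b_kz^k$, where $b_k>0$, and let $\theta=\pi-\varepsilon$. For $\rho<1$, (\ref{ell}) gives
\[
U(x)=1-\sum_{k\geq2}b_k\rho^k\,\frac{\sin((k-1)\varepsilon)}{\sin\varepsilon}\geq V(\rho),
\]
where
\[
V(\rho)=1-\sum_{k\geq2}(k-1)b_k\rho^k=\frac{1-(\nu+1)\rho}{(1-\rho)^{\nu+1}}.
\]
Moreover $U(x)\to V(\rho)$ as $\varepsilon\to0$. The function $V$ decreases strictly on $[0,1)$ from $1$ to $-\infty$ and vanishes at $2/(m+1)$, and the equation that defines $c_m$ is $V(c_m)=-1$. Therefore $\rho_m(\theta)\geq c_m>2/(m+1)$, and $\rho_m(\theta)\to c_m$ as $\theta\to\pi$.
\end{proof}

It follows that $\Omega$ is open and starlike with respect to the origin. It contains the disk $|x|<c_m$ and the sector $|\arg x|<\theta_m$. Also $\Omega\cap\mathbb{R}=(-c_m,\infty)$, and $\Omega^+$ is connected.

\begin{lemma}\label{constants}
The relations (\ref{gammas}) hold.
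\end{lemma}

\begin{proof}
The minimum that defines $\gamma_m$ is attained on the arc $\rho=\rho_m(\theta)$. For $m=2$ we have $F=1/(v^2-v)$ with $v=(1+x)^{1/2}$. So $\Re v=1/2$ on the arc, and $\Re x=-3/4-(\Im v)^2$ there. For $m=3$ we have $F=2/x-1/(1+x)$. So $|x|^2=2|1+x|^2$ on the arc, that is, $|x+2|=\sqrt2$. Since $c_2=3/4$ and $c_3=2-\sqrt2$, the first two values follow.

In general $\gamma_m\leq1-\cos(2\pi/(m+1))\leq2\pi^2/m^2$. Let the minimum be attained at $\rho e^{i\theta}$, with $\theta=\pi/2+\beta$, so that $\gamma_m=\rho\sin\beta$. Since $\rho>2/(m+1)$, we get $\beta=\mathcal{O}(1/m)$. By Lemma \ref{region}, $\varphi=\mathcal{O}(1/m)$ and $0<\nu\varphi<\pi$. The equation $u(\varphi)=-1$ reads
\[
\cos(\beta+\nu\varphi)\cos^{\nu}(\beta-\varphi)=-\cos^{\nu+1}\beta.
\]
Both powers tend to $1$, so $\nu\varphi\to\pi$, and $\rho\sim2\pi/m$ by (\ref{sines}). As $\beta\geq\pi/(m+1)$, we obtain $\gamma_m\geq(1+o(1))\,2\pi^2/m^2$.
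\end{proof}

For $x\in\Omega^+$ we introduce the sets
\[
\mathcal{G}=\left\{\prod_{k=1}^{m-1}(1+s_kx):\ 0\leq s_k\leq1\right\},\qquad H=\{w\in\mathbb{C}:\ \ell(w)\geq1,\ w\neq1\}.
\]
Neither contains $0$. Products with fewer than $m-1$ factors also belong to $\mathcal{G}$, and $1+sx\in H$ for every $s>0$.

\begin{lemma}\label{product}
Let $x\in\Omega^+$, $g\in\mathcal{G}$ and $w\in H$. Then $\ell\left(1/(gw)\right)<1$.
\end{lemma}

\begin{proof}
Write $g=\prod_k(1+s_kx)$. Choose $s\in[0,1]$ so that $\arg(1+sx)$ is the mean of the $m-1$ angles $\arg(1+s_kx)$. The function $\varphi\mapsto-\log\sin(\theta-\varphi)$ is convex, so (\ref{sines}) and Jensen's inequality give $|g|\geq|1+sx|^{m-1}$. The square roots of $1/g$ are therefore $\pm t(1+sx)^{-\nu}$ for some $t\in(0,1]$. If $s>0$, then $sx\in\Omega^+$, and by (\ref{Usmall}) both roots satisfy $|\ell|<1$. If $s=0$, then $g=1$.

Suppose that $w'=1/(gw)$ satisfies $\ell(w')\geq1$. By (\ref{ell}) we may write $w=|w|e^{i(\theta-a)}$ and $w'=|w'|e^{i(\theta-a')}$ with $a,a'\in(0,\pi)$. Then
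\[
h=|ww'|^{1/2}e^{i(\theta-(a+a')/2)}
\]
is a square root of $1/g$ with $\ell(h)>0$. The identity
\[
\sin^2\frac{a+a'}{2}=\sin a\,\sin a'+\sin^2\frac{a-a'}{2}
\]
gives $\ell(h)^2\geq\ell(w)\ell(w')\geq1$. Hence $s=0$ and $h=1$, and both inequalities are equalities. This forces $a=a'$ and $\ell(w)=\ell(w')=1$. So $w=w'=h=1$, which contradicts $w\in H$.
\end{proof}

\subsection{On the solutions of the recurrence}\label{halfplane}

In this subsection we allow more general services. For $0\leq n\leq N$ let $\lambda_n\geq0$, with $\lambda_n>0$ if $n<N$. Let $\mu_{n,b}\geq0$ be the rate of the transition $n\to b$, where $0\leq b<n$. We assume that $d_n=\lambda_n+\sum_b\mu_{n,b}\geq1$ and that
\begin{enumerate}
\item[(a)] $\mu_{n,b}>0$ implies $n-b\leq m$;
\item[(b)] if $\mu_{n,b}>0$, $\mu_{n',b'}>0$ and $n<n'$, then $b\leq b'$.
\end{enumerate}
Call a pair $(i,j)$ with $0\leq i<j\leq N$ \emph{admissible} if $j-i\leq m$ and $\mu_{k,b}=0$ whenever $i<b<k<j$. Conditions (a) and (b) imply the following:
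\begin{equation}\label{adm}
\mbox{if } \mu_{j,b}>0 \mbox{ and } b<i\leq j, \mbox{ then } (b,i) \mbox{ is admissible.}
\end{equation}
For the fixed batch size $m$ both conditions hold, and every pair with $0<j-i\leq m$ is admissible.

\begin{proposition}\label{invariance}
Let $x\in\Omega^+$. Let $y_0,\ldots,y_N$ be complex numbers such that $y_0\neq0$ and
\begin{equation}\label{recy}
(x+d_n)y_n=\lambda_ny_{n+1}+\sum_b\mu_{n,b}\,y_b,\qquad 0\leq n<N.
\end{equation}
Then no $y_n$ vanishes, and for every admissible pair $(i,j)$
\begin{equation}\label{inH}
W_{i,j}:=\frac{y_j}{g_{i,j}\,y_i}\in H,\qquad\mbox{where}\quad g_{i,j}=\prod_{i<k<j}\left(1+\frac{x}{d_k}\right).
\end{equation}
Moreover,
\begin{equation}\label{lastrow}
(x+d_N)y_N\neq\sum_b\mu_{N,b}\,y_b.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on the second index. Let $0\leq j<N$. Assume that $y_0,\ldots,y_j$ are nonzero and that (\ref{inH}) holds for the admissible pairs whose second index is at most $j$.

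Let $(i,j+1)$ be admissible. If $i<j$, then $(i,j)$ is admissible, and we put $w=W_{i,j}$. If $i=j$, we put $w=1+x/d_j$. In both cases $w\in H$. Dividing the $j$th equation in (\ref{recy}) by $d_j\,g_{i,j+1}\,y_i$, we obtain the convex combination
\begin{equation}\label{convex}
w=\frac{\lambda_j}{d_j}\,W_{i,j+1}+\sum_b\frac{\mu_{j,b}}{d_j}\,v_b,\qquad v_b=\frac{y_b}{g_{i,j+1}\,y_i}.
\end{equation}

Suppose that $\mu_{j,b}>0$. Then $b\leq i$, because $(i,j+1)$ is admissible. If $b=i$, then $i<j$ and
\[
\frac1{v_b}=g_{i,j}\cdot\left(1+\frac{x}{d_j}\right),\qquad g_{i,j}\in\mathcal{G},\quad 1+\frac{x}{d_j}\in H.
\]
If $b<i$, then
\[
\frac1{v_b}=\left(g_{b,i}\,g_{i,j+1}\right)\cdot W_{b,i}.
\]
Here $W_{b,i}\in H$ by (\ref{adm}) and the induction hypothesis. The product $g_{b,i}\,g_{i,j+1}$ has $j-b-1\leq m-1$ factors, so it belongs to $\mathcal{G}$. In both cases Lemma \ref{product} gives $\ell(v_b)<1$.

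If some $\mu_{j,b}$ is positive, then (\ref{convex}) and $\ell(w)\geq1$ yield $\ell(W_{i,j+1})>1$. If none is, then $W_{i,j+1}=w$. Thus $W_{i,j+1}\in H$. The pair $(j,j+1)$ is always admissible, so $y_{j+1}\neq0$, and the induction is complete.

Finally, suppose that equality holds in (\ref{lastrow}). Dividing by $d_Ny_N$, and using (\ref{adm}) and Lemma \ref{product}, we reach the contradiction
\[
1=\ell\left(1+\frac{x}{d_N}\right)=\sum_{b:\,\mu_{N,b}>0}\frac{\mu_{N,b}}{d_N}\,\ell\left(\frac{1}{g_{b,N}W_{b,N}}\right)<1.\qedhere
\]
\end{proof}

\begin{remark}\label{noeigen}
Consider the matrix on $\{0,\ldots,N\}$ with diagonal entries $-d_n$, superdiagonal entries $\lambda_n$ and lower entries $\mu_{n,b}$. An eigenvector with eigenvalue $x$ satisfies (\ref{recy}) and gives equality in (\ref{lastrow}). It has $y_0\neq0$, since otherwise (\ref{recy}) makes it vanish. The matrix is real, so it has no eigenvalue in $\Omega\setminus\mathbb{R}$. This applies to finite queues and to the blocks of ${\bf A}$. It also applies when incomplete batches are served as in \cite{B}, that is, to the services $n\to\max\{n-m,0\}$.
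\end{remark}

\subsection{Integral expressions of the resolvent functions}\label{resolvent}

We return to the infinite queue with batch size $m$. Fix $j\in\{0,\ldots,m-1\}$ and note that $Q_j(x)=\prod_{k<j}(1+x/d_k)$. For $\Re x>0$ define
\[
R_j(x)=\int_0^{\infty}e^{-xt}P_{0,j}(t)\,dt,\qquad f_j(x)=x\,Q_j(x)\,R_j(x).
\]

\begin{proposition}\label{pick}
The function $f_j$ extends holomorphically to $\Omega\setminus(-c_m,0]$. It satisfies $\Im f_j\geq0$ in $\Omega^+$ and $0\leq f_j\leq1$ on $(0,\infty)$. It is bounded in each sector $|\arg x|\leq\theta'$ with $\theta'<\theta_m$.
\end{proposition}

\begin{proof}
For $N>m$ let $R^N_{i,k}(x)$ be the entries of $(x\mathbb{I}-{\bf A}_N)^{-1}$, and put $f_j^N=xQ_jR^N_{0,j}$. These functions are holomorphic in $\Omega^+$ by Remark \ref{noeigen}. For $i<j$ we have $(x+d_i)R^N_{i,j}=d_iR^N_{i+1,j}$, so $f_j^N=xR^N_{j,j}$. Since $R^N_{j,j}$ is the Laplace transform of a function with values in $[0,1]$,
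\begin{equation}\label{apriori}
|f_j^N(x)|\leq\frac{|x|}{\Re x}\quad\mbox{for } \Re x>0,\qquad 0\leq f_j^N(x)\leq1\quad\mbox{for } x>0.
\end{equation}
By dominated convergence, $f_j^N\to f_j$ in the right half-plane.

We now reverse time. The first row of the resolvent satisfies
\begin{equation}\label{row}
(x+d_k)R^N_{0,k}=\delta_{0,k}+\lambda_{k-1}R^N_{0,k-1}+\mu_{k+m}R^N_{0,k+m},\qquad 0\leq k<N,
\end{equation}
where terms with an index outside $\{0,\ldots,N-1\}$ are omitted. The number $\eta_k=R^N_{0,k}(0)$ is the mean time spent at $k$ before reaching $N$, starting from $0$. It is positive and finite.

Let $x\in\Omega^+$. For $0\leq n<N$ and $k=N-1-n$, put
\[
y_n=\frac{R^N_{0,k}(x)}{\eta_k},\qquad \lambda_n^*=\frac{\delta_{0,k}+\lambda_{k-1}\eta_{k-1}}{\eta_k},\qquad \mu_n^*=\frac{\mu_{k+m}\,\eta_{k+m}}{\eta_k},
\]
with the same convention, and put $y_N=1$. Then $\lambda_n^*>0$, $\mu_n^*=0$ for $n<m$, and (\ref{row}) becomes
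\[
(x+d_k)y_n=\lambda_n^*y_{n+1}+\mu_n^*y_{n-m},\qquad 0\leq n<N.
\]
Equation (\ref{row}) at the origin shows that $\lambda_n^*+\mu_n^*=d_k\geq1$. Also $y_0\neq0$, because $y_N\neq0$. So Proposition \ref{invariance} applies, with $\lambda_N^*=1$ and $\mu_N^*=0$, say.

For the pair $(N-1-j,N)$ the product in (\ref{inH}) equals $Q_j(x)$. Therefore
\[
\ell\left(\frac{\eta_j}{Q_j(x)R^N_{0,j}(x)}\right)\geq1.
\]
By (\ref{ell}) this implies $\Im(1/f_j^N(x))<0$, that is, $\Im f_j^N(x)>0$.

A family of holomorphic functions with nonnegative imaginary parts in a domain is locally bounded as soon as it is bounded at one point. By (\ref{apriori}) and Vitali's theorem, $f_j^N$ converges throughout $\Omega^+$ to a continuation of $f_j$ with $\Im f_j\geq0$. In the lower half-plane we continue $f_j$ by symmetry.

The same principle applies to the family $x\mapsto f_j(sx)$, $s>0$, in the sector $0<\arg x<\theta_m$. By (\ref{apriori}) this family is bounded at $e^{i\pi/4}$, so it is bounded on the arc $\{e^{i\theta}:\pi/4\leq\theta\leq\theta'\}$. Together with (\ref{apriori}) and symmetry, this proves the last assertion.
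\end{proof}

\begin{proposition}\label{measures}
There is a positive, locally finite measure $\sigma_j$ on $(-c_m,0]$ such that, for every $c\in(0,c_m)$, the function
\[
E_j(x)=R_j(x)-\int_{[-c,0]}\frac{d\sigma_j(s)}{x-s}
\]
extends holomorphically to $\Omega_c=\Omega\setminus(-c_m,-c]$. Moreover $E_j(x)=\mathcal{O}(1/|x|)$ as $x\to\infty$ in each sector $|\arg x|\leq\theta'<\theta_m$.
\end{proposition}

\begin{proof}
The function $\psi(x)=x/(c_m^2+x^2)$ is univalent in the disk $|x|<c_m$ and increasing on its real diameter. It maps the upper half of the disk onto the upper half-plane. By Proposition \ref{pick} and Nevanlinna's representation theorem \cite[Chapter II]{Do},
\[
f_j(x)=a+b\,\psi(x)+\int_{\mathbb{R}}\left(\frac{1}{z-\psi(x)}-\frac{z}{1+z^2}\right)d\omega(z)
\]
in that half-disk, where $a\in\mathbb{R}$, $b\geq 0$ and $\omega$ is a positive measure with $\int(1+z^2)^{-1}d\omega<\infty$. Since $f_j$ is holomorphic and real on $(0,c_m)$, Stieltjes' inversion formula shows that $\omega$ has no mass in $\psi((0,c_m))$.

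Define $d\tau(s)=d\omega(\psi(s))/\psi'(s)$ on $(-c_m,0]$. The kernel
\[
\frac{1}{\psi(s)-\psi(x)}-\frac{1}{\psi'(s)(s-x)}
\]
is holomorphic for $s$ and $x$ in the disk. Hence $f_j(x)-\int_{[-c,0]}(s-x)^{-1}d\tau(s)$ is holomorphic in $\Omega_c$.

As $x\downarrow0$ the function $f_j$ stays bounded. By monotone convergence, $\tau(\{0\})=0$ and $\int_{[-c,0)}|s|^{-1}d\tau(s)<\infty$. For $s<0$ we have
\[
\frac1{s-x}=\frac{x}{|s|(x-s)}-\frac1{|s|},
\]
so we may write
\[
f_j(x)=x\int_{[-c,0)}\frac{d\tau(s)}{|s|(x-s)}+h(x),
\]
with $h$ holomorphic in $\Omega_c$. By dominated convergence, $h(0)=f_j(0+)\geq0$.

Let $\widetilde\sigma$ be the sum of $|s|^{-1}d\tau(s)$ and an atom of mass $f_j(0+)$ at the origin. This measure does not depend on $c$, and $Q_j(x)R_j(x)-\int_{[-c,0]}(x-s)^{-1}d\widetilde\sigma(s)$ is holomorphic in $\Omega_c$. The zeros of $Q_j$ lie in $(-\infty,-1]$, so $Q_j$ does not vanish in $\Omega$ and is positive on $(-c_m,0]$. We take $d\sigma_j=d\widetilde\sigma/Q_j$. Then $E_j$ is holomorphic in $\Omega_c$, because the divided difference of $1/Q_j$ is holomorphic in $\Omega\times\Omega$. The estimate at infinity follows from Proposition \ref{pick}.
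\end{proof}

\subsection{Fast cycles}\label{traps}

Condition (\ref{lower}) excludes slow states, but a cycle that is run through very quickly and is rarely left behaves like one. We call such a cycle a \emph{trap}. The following averaging principle is standard in singular perturbation theory.

\begin{lemma}\label{averaging}
Let ${\bf B}$ be a Markov generator on a finite set with disjoint subsets $T_1,\ldots,T_p$. Let ${\bf C}$ be the generator that runs cyclically through each $T_i$ at unit rates and has no other transition. Let $\overline{\bf B}$ be obtained from ${\bf B}$ by merging each $T_i$ into one state, adding the rates into $T_i$ and averaging over $T_i$ the rates out of it. Then every eigenvalue of $\overline{\bf B}$ is a limit of eigenvalues of ${\bf B}+L{\bf C}$ as $L\to\infty$.
\end{lemma}

\begin{proof}
The kernel of ${\bf C}$ consists of the vectors that are constant on each $T_i$. Its range consists of the vectors that have sum zero on each $T_i$ and vanish elsewhere. These subspaces are complementary, ${\bf C}$ is invertible on the second, and the compression of ${\bf B}$ to the first is $\overline{\bf B}$. Hence $L^{-\operatorname{rank}{\bf C}}\det(x\mathbb{I}-{\bf B}-L{\bf C})$ converges locally uniformly to a nonzero multiple of $\det(x\mathbb{I}-\overline{\bf B})$. Hurwitz's theorem gives the conclusion.
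\end{proof}

In our applications $\overline{\bf B}$ is a single cycle with rates $\kappa_1,\kappa_2,\ldots$, and its eigenvalues are the roots of $\prod_i(1+x/\kappa_i)=1$.

\section{Proofs of Theorems \ref{zeros}, \ref{main} and \ref{sizes}}\label{proofs}

\subsection{Proof of Theorem \ref{zeros}}

Part (1) is contained in Remark \ref{noeigen}, which also shows that the zeros of $Q_n$ in $\Omega$ are real. For $x\geq0$ the identity
\[
\lambda_n(Q_{n+1}-Q_n)=xQ_n+\mu_n(Q_n-Q_{n-m})
\]
gives $1=Q_0\leq Q_1\leq\cdots$. So those zeros lie in $(-c_m,0)$.

Let $0<n-k\leq m$. We first show that $Q_n$ and $Q_k$ have no common zero $x>-1$. Fix such an $x$, and call an index $p$ regular if $Q_{p-m}(x),\ldots,Q_p(x)$ are nonzero and have the same sign. The index $m$ is regular. Let $p$ be regular, say with positive sign. If $Q_{p+1}>0$, then $p+1$ is regular. If $Q_{p+1}\leq0$, the relation $\lambda_iQ_{i+1}=(x+d_i)Q_i-\mu_iQ_{i-m}$ shows successively that $Q_{p+2},\ldots,Q_{p+m+1}$ are negative. When $Q_{p+1}<0$, the index $p+m+1$ is then regular. When $Q_{p+1}=0$, we also get $Q_{p+m+2}<0$, and $p+m+2$ is regular. By induction, $Q_n(x)=0$ is possible only if $n-1$ is regular, and in that case $Q_k(x)\neq0$.

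Now consider the real rational function
\[
G(x)=\frac1x\left(1-\frac{Q_n(x)}{g_{k,n}(x)\,Q_k(x)}\right),
\]
and note that $g_{k,n}>0$ on $(-c_m,0)$. By (\ref{inH}) and (\ref{ell}), $\Im G\geq0$ in $\Omega^+$. So on $(-c_m,0)$ the poles of $G$ are simple with negative residues, and $G'\geq0$ elsewhere. At a zero $x_0$ of $Q_n$ in this interval,
\[
0\leq G'(x_0)=-\frac1{x_0^2}+\frac{Q_n'(x_0)}{|x_0|\,g_{k,n}(x_0)\,Q_k(x_0)},
\]
whence $Q_n'(x_0)Q_k(x_0)>0$. At a zero $x_1$ of $Q_k$ in the interval, $G$ has a pole, and the sign of its residue gives $Q_k'(x_1)Q_n(x_1)<0$. Thus the zeros are simple, and each of the two polynomials changes sign between consecutive zeros of the other. This proves (2).

For (3), both closures are contained in the closed set $\Sigma_m$ by (1) and (2). Conversely, take $x=\rho_m(\theta)e^{i\theta}$ with $\theta_m\leq\theta<\pi$. The number $F(x)$ is real, and
\[
1-F(x)\,x=-(1+x)^{-\nu}.
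\]
By Lemma \ref{region} we have $0<\nu\varphi<\pi$, so the right side has positive imaginary part. Hence $F(x)=-1/\kappa$ with $\kappa>0$. Squaring, we find
\begin{equation}\label{extremal}
\left(1+\frac{x}{\kappa}\right)^2(1+x)^{m-1}=1.
\end{equation}

On $\{0,\ldots,3m\}$ take the traps $T_1=\{0,\ldots,m\}$ and $T_2=\{2m,\ldots,3m\}$. Each is run through by $m$ arrivals and one service. Let ${\bf B}$ have the transitions $m\to m+1$ and $2m\to m$ at rate $(m+1)\kappa$, and the transitions $n\to n+1$ at rate $1$ for $m<n<2m$. Then $\overline{\bf B}$ is a cycle with two rates equal to $\kappa$ and $m-1$ rates equal to $1$. By (\ref{extremal}) and Lemma \ref{averaging}, $x$ is a limit of eigenvalues of ${\bf B}+L{\bf C}$.

For $L\geq1$ these generators satisfy (\ref{lower}). They become finite queues when the vanishing rates $\mu_n$, $n\geq m$, are replaced by small positive numbers. If we also give $\lambda_{3m}$ a small positive value, they become blocks ${\bf A}_{3m+1}$, whose eigenvalues are the zeros of $Q_{3m+1}$. So $x$ belongs to both closures.

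Multiplying all rates by $s\geq1$ preserves (\ref{lower}), so $sx$ and $s\overline{x}$ belong to both closures as well. By the continuity of $\rho_m$, these points are dense in $\Sigma_m$. \qed

\subsection{Proof of Theorem \ref{main}}

Take the measures $\sigma_j$ of Proposition \ref{measures}. Let $0<\gamma<\gamma_m$. Since $\gamma_m\leq c_m$, we can choose $c\in(\gamma,c_m)$. We also choose $\theta'\in(\pi/2,\theta_m)$. The closed set
\[
D=\{x:\Re x\geq-\gamma\}\cup\{x:|\arg x|\leq\theta'\}
\]
is contained in $\Omega_c$. Its boundary $\Gamma$, oriented upwards, consists of a vertical segment and two rays, and $\Re x\leq-\gamma$ on $\Gamma$.

The function $E_j$ is the Laplace transform of
\[
\varepsilon_j(t)=P_{0,j}(t)-\int_{[-c,0]}e^{st}\,d\sigma_j(s).
\]
This function is bounded. It is smooth by (\ref{kolmogorov}), because ${\bf A}$ is banded. By Proposition \ref{measures}, $E_j$ is holomorphic near $D$ and is $\mathcal{O}(1/|x|)$ at infinity in $D$. We may therefore move the line of integration in the inversion formula to $\Gamma$ and then differentiate:
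\[
\varepsilon_j^{(k)}(t)=\frac1{2\pi i}\int_{\Gamma}x^ke^{xt}E_j(x)\,dx,\qquad t>0,\quad k\in\mathbb{Z}_+.
\]
For $t\geq1$ and $x\in\Gamma$ we have $|e^{xt}|\leq e^{-\gamma(t-1)}e^{\Re x}$. So each of these integrals is $\mathcal{O}(e^{-\gamma t})$. The same bound holds for $\int_{[-c,-\gamma)}s^ke^{st}d\sigma_j(s)$. Consequently, for every polynomial $p$,
\begin{equation}\label{polyderiv}
p\left(\frac{d}{dt}\right)P_{0,j}(t)=\int_{[-\gamma,0]}p(x)\,e^{xt}\,d\sigma_j(x)+\mathcal{O}\left(e^{-\gamma t}\right).
\end{equation}

Comparing the backward equation in (\ref{kolmogorov}) with (\ref{recQ}), we get by induction $P_{n,r}=Q_n(d/dt)P_{0,r}$. Comparing the forward equation with (\ref{recq}), we get $P_{0,r}=\sum_{j<m}q_{j,r}(d/dt)P_{0,j}$. Formula (\ref{KM}) and the bounds on the derivatives of its remainder now follow from (\ref{polyderiv}) with $p(x)=x^kQ_n(x)q_{j,r}(x)$.

It remains to prove that $\gamma_m$ is optimal. Let $\gamma>\gamma_m$. By Theorem \ref{zeros}(3), some finite queue on $\{0,\ldots,N\}$ has an eigenvalue $x_0$ in the quadrant
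\[
\Delta=\{x:\Re x>-\gamma,\ \Im x>0\}.
\]
Extend it to $\mathbb{Z}_+$ by putting $\lambda_N=\epsilon$, and $\lambda_n=1$, $\mu_n=M$ for $n>N$. The resulting matrix ${\bf A}(\epsilon)$ is a bounded operator on the Hilbert space of sequences with $\sum_n4^{-n}|y_n|^2<\infty$, and it depends continuously on $\epsilon\geq0$ in norm.

The operator ${\bf A}(0)$ is block triangular. Its first diagonal block is the generator of the finite queue. The second is $-(M+1)\mathbb{I}$ plus an operator of norm at most $2+2^{-m}M$, so its spectrum lies in $\Re x<-\gamma$ once $M$ is large. By the analytic Fredholm theorem, the resolvent of each ${\bf A}(\epsilon)$ is then meromorphic in $\Re x>-\gamma$. Moreover $x_0$ is an isolated eigenvalue of ${\bf A}(0)$ of finite multiplicity. Such eigenvalues persist under small perturbations \cite[Chapter IV, \S3]{Kato}. So for small $\epsilon>0$ some entry $(n,r)$ of the resolvent has a pole in $\Delta$.

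The rates are bounded, so ${\bf P}(t)=\exp(t{\bf A}(\epsilon))$, and for large $\Re x$ that entry is the Laplace transform of $P_{n,r}$. If (\ref{KM}) held with finite signed measures on $[-\gamma,0]$, this transform would continue holomorphically to all of $\Delta$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{sizes}}

Suppose that $\min\mathcal{B}\geq m-1$. Irreducibility gives $\lambda_n>0$ for $n<N$, and condition (a) of Subsection \ref{halfplane} is clear. If $n\to b$ and $n'\to b'$ are services with $n<n'$, then
\[
b\leq n-m+1\leq n'-m\leq b',
\]
which is condition (b). By Remark \ref{noeigen}, $\Sigma\subset\Sigma_m$. Finite queues with batch size $m$ are $\mathcal{B}$-queues, so equality follows from Theorem \ref{zeros}(3).

Suppose now that $a=\min\mathcal{B}\leq m-2$. A service of size $m$ can then jump over a whole trap built with services of size $a$. On $\{0,\ldots,2a+m\}$ take the disjoint traps
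\[
T_1=\{0,\ldots,a\},\quad T_2=\{a+1,\ldots,2a+1\},\quad T_3=\{a+m,\ldots,2a+m\}.
\]
Let ${\bf B}$ have the transitions $a\to a+1$, $2a+1\to2a+2$ and $a+m\to a$ at rate $(a+1)\kappa$, and the transitions $n\to n+1$ at rate $1$ for $2a+2\leq n<a+m$. For $L\geq1$ the generator ${\bf B}+L{\bf C}$ is a $\mathcal{B}$-queue whose exit rates are at least $1$. The merged generator $\overline{\bf B}$ is a cycle, and its eigenvalues are the roots of
\[
\left(1+\frac{x}{\kappa}\right)^3(1+x)^{m-a-2}=1.
\]
By Hurwitz's theorem in the variable $x/\kappa$, there is a root $x=\kappa\left(e^{2\pi i/3}-1+o(1)\right)$ as $\kappa\to0$. For small $\kappa$ it is not real, so it belongs to $\Sigma$ by Lemma \ref{averaging}. Letting $\kappa\to0$, we conclude that $0\in\Sigma$. \qed

\end{document}
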